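# On the existence and the number of solutions of vector-valued functional equations with Hadamard products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hadamard-product equation that Dimitriou and Adan derived, under an independence assumption, for the marginal transforms of a reflected VAR(1) process with exponential interarrival times. For an irreducible autoregressive matrix with entries in $[0,1)$, we ask whether it has probabilistic solutions, and how many. When the spectral radius exceeds one, solutions exist precisely up to a critical arrival rate. This rate is positive if and only if the service times have a finite moment of an explicit order $\alpha$. If they have a moment of some higher order, there is exactly one solution at the critical rate, while below it there is a continuum of solutions, at least two of which have a moment of order above $\alpha$. For identical queues whose squared weights sum to at most one, exactly two are of this kind. When the squared weights sum to one, we obtain the critical rate in closed form.

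## 1 Introduction

This paper concerns the system of functional equations
$$
z_j(s)=\frac{\theta\lambda_j}{\theta\lambda_j-s}\,\beta_j(s)\prod_{k=1}^N z_k(a_{jk}s)-\frac{s}{\theta\lambda_j-s}\,v_j,\qquad j=1,\dots,N, \tag{1}
$$
for $Re(s)\ge0$. Throughout, $N\ge2$, and $A=(a_{jk})$ is an irreducible matrix with entries in $[0,1)$. The function $\beta_j$ is the Laplace–Stieltjes transform (LST) of a service time $S_j\ge0$ with $0<\mathbb ES_j<\infty$. The rates $\lambda_j>0$ are fixed, and the parameter $\theta>0$ scales all of them. A *solution* is a vector $\mu=(\mu_1,\dots,\mu_N)$ of probability laws on $[0,\infty)$ whose LSTs $z_j$ satisfy (1) for some constants $v_j$.

Dimitriou and Adan [11, Subsection 4.2.1] obtained (1), and wrote it in vector form using Hadamard products, in their study of the reflected VAR(1) process
$$
\tilde Z_{n+1}=[A\tilde Z_n+\tilde S_n-\tilde\tau_{n+1}/\theta]^+ . \tag{2}
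$$
Here the $j$th component of $\tilde\tau_n$ is distributed as $\tau_j\sim\exp(\lambda_j)$. Their derivation treats the components of $\tilde Z_n$ as independent, and they argue that (1) can be solved by iteration because all its arguments contract.

The independence assumption makes (1) an object in its own right. Letting $s\to\theta\lambda_j$ gives $v_j=\beta_j(\theta\lambda_j)\prod_kz_k(a_{jk}\theta\lambda_j)$. Moreover, if $W\ge0$ is independent of $\tau\sim\exp(\ell)$, then $[W-\tau]^+$ has LST $(\ell\,\mathbb Ee^{-sW}-s\,\mathbb Ee^{-\ell W})/(\ell-s)$. Hence (1) is equivalent to
$$
Z_j\overset d=\Big[\sum_{k=1}^Na_{jk}Z_k+S_j-\tau_j/\theta\Big]^+,\qquad j=1,\dots,N, \tag{3}
$$
with all variables on the right independent, and $v_j=P(Z_j=0)$. This recursion describes an infinite tree of queues, in which a queue of type $j$ inherits a fraction $a_{jk}$ of the workload of its own predecessor of type $k$.

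We ask when (1) has a solution, and how many it has. The entrywise bound $a_{jk}<1$ turns out to guarantee neither existence nor uniqueness.

### 1.1 Related work

The scalar reflected autoregressive process was solved in [8]. Linear equations with several contracted arguments were treated in [1], and their vector-valued versions in [11]. Equation (1) is nonlinear, and belongs to the recursive distributional equations surveyed in [2]. We know of no earlier result on the existence or the number of its probabilistic solutions when the spectral radius of $A$ exceeds one. Three neighbouring equations have been studied in depth.

Without the subtracted term, (3) is an inhomogeneous smoothing transform. The exponent $\alpha$ defined below, and families of solutions with tails of order $x^{-\alpha}$, are familiar from that theory [4, 12]. There, nonnegative solutions require $\alpha\le1$. Our main case is $\alpha>1$, where solutions exist only because of the subtraction and the reflection.

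With unit weights, integer inputs and a subtracted term equal to one, (3) becomes the recursion for parking on a tree, which is the closest earlier model. Its phase transition on supercritical trees was established in [13], and finiteness of the mean at the threshold in [6]. The threshold on the binary tree was located in [3], where an exponential moment of the input is necessary. These results concern the minimal solution. Our use of a bound on the mean to reach the threshold follows [3, 6]. On critical Galton–Watson trees the threshold depends on only two moments of the input [9], and Theorem 9 is a weighted counterpart of that phenomenon.

Replacing the sum in (3) by a maximum gives higher-order Lindley equations, which can have a continuum of solutions [7, 14]. The tail of the minimal solution of their multiplicative version was recently obtained in [10].

Two further ideas are borrowed. The pattern of two, one or no fixed points is classical for order-convex maps on ordered Banach spaces [5]. We follow the outline of that theory, but prove directly what is needed for probability laws. The comparison in Theorem 8 is a one-sided version of contraction in Zolotarev-type metrics [15].

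### 1.2 Our contribution

Let $\rho$ be the spectral radius of $A$. If $\rho>1$, let $\alpha>1$ be the exponent at which the Hadamard power $(a_{jk}^\alpha)$ has spectral radius one. Call a solution *light* if its components have a finite moment of some order greater than $\alpha$.

Theorem 1 treats existence. There is always a solution if $\rho<1$, and there is one exactly under a negative drift condition if $\rho=1$. If $\rho>1$, there is one exactly for $\theta\le\theta_c$, where $\theta_c>0$ if and only if all $\mathbb ES_j^\alpha$ are finite. In this last case the process (2) has no stationary law for any $\theta$.

Theorem 3 treats multiplicity, for $\rho>1$ and service times with a moment of order above $\alpha$. At $\theta_c$ the solution is unique. Below $\theta_c$ there are at least two light solutions, and a continuum of solutions with tails of order $x^{-\alpha}$.

Under the same assumptions, we then consider identical queues with $a_{jk}=a_k$ and $\lambda_j=1$. Below $\theta_c$ there are exactly two light solutions if $\sum_ka_k^2\le1$, and at most $\lceil\alpha\rceil$ if all weights are equal. If $\sum_ka_k^2=1$, then for every service time law with finite variance,
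$$
\theta_c=\frac1{\rho\,\mathbb ES+\sqrt{(\rho^2-1)\,\mathbb ES^2}} .
$$
We do not determine the exact number of light solutions for a general matrix, or for identical queues with $\alpha>2$.

### 1.3 Organization of the paper

Section 2 develops the theory for a general irreducible matrix. Section 3 applies it to identical queues, and Section 4 lists open questions. Appendix A contains the light-traffic estimate needed for Theorem 1.

## 2 The recursion: general theory

For $q\ge1$, let $\rho_q$ be the spectral radius of $(a_{jk}^q)$, and let $u^{(q)}$ be its positive left eigenvector with entries summing to one. Write $\rho=\rho_1$, $u=u^{(1)}$ and $a^*=\max a_{jk}$. The function $\rho_q$ is continuous and $\rho_{q+h}\le(a^*)^h\rho_q$, so $\alpha$ is well defined when $\rho>1$. In that case $w$ denotes the positive right eigenvector of $(a_{jk}^\alpha)$ with entries summing to one. Put
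$$
\bar s=\sum_ju_j\mathbb ES_j,\qquad \bar t=\sum_j\frac{u_j}{\lambda_j},\qquad \theta_*=\bar t/\bar s .
$$

Given a vector of laws $\mu$, take independent $Z_k\sim\mu_k$, independent of the inputs, and set
$$
W_j=\sum_ka_{jk}Z_k+S_j,\qquad X_j=S_j-\tau_j/\theta,\qquad M_q(\mu)=\sum_ju^{(q)}_j\,\mathbb EZ_j^q .
$$
Let $T\mu=T_\theta\mu$ be the vector of laws of $[W_j-\tau_j/\theta]^+$. The solutions are the fixed points of $T$. We have
$$
(T\mu)_j\{0\}=\mathbb Ee^{-\theta\lambda_jW_j},\qquad M_1(T\mu)=\rho M_1(\mu)+\bar s-\sum_ju_j\frac{1-(T\mu)_j\{0\}}{\theta\lambda_j}. \tag{4}
$$

We write $\bar\mu_j(y)=\mu_j(y,\infty)$, and $Q_{\mu_j}$ for the quantile function. The stochastic order $\mu\le\nu$ means that $\bar\mu_j\le\bar\nu_j$ for all $j$. In this order $T_\theta\mu$ is nondecreasing in both $\mu$ and $\theta$. Sums with $a_{jk}$ in a denominator run over the positive entries only. The letters $c,C$ denote positive constants that may change from line to line.

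**Theorem 1.** *Let $\Theta$ be the set of $\theta>0$ for which (1) has a solution. For each $\theta\in\Theta$ there is a smallest solution $\underline\mu$.*

1. *If $\rho<1$, then $\Theta=(0,\infty)$. If $\rho=1$, then $\Theta=(0,\theta_*)$. In both cases at most one solution has finite means.*
2. *If $\rho>1$, then $\Theta\neq\emptyset$ if and only if $\mathbb ES_j^\alpha<\infty$ for all $j$. In that case $\Theta=(0,\theta_c]$ with $\theta_c<\theta_*$, and every solution satisfies*
$$
M_1(\mu)\le\frac{\bar t}{\theta(\rho-1)},\qquad \bar\mu_j(x)=O(x^{-\alpha})\quad(x\to\infty). \tag{5}
$$

When $\Theta=\emptyset$ we put $\theta_c=0$.

**Proof.** We construct the minimal solution by monotone iteration, and then derive bounds that every solution must obey.

**Step 1: The minimal solution.** The iterates $\mu^{(n)}=T^n(\delta_0,\dots,\delta_0)$ are nondecreasing in $n$ and in $\theta$, and lie below every solution. By monotone coupling they converge to a vector $\underline\mu$ of laws on $[0,\infty]$ that satisfies (3). Thus $\theta\in\Theta$ if and only if $\underline\mu$ has no mass at infinity, and $\underline\mu$ is then the smallest solution. In particular, $\theta\in\Theta$ implies $(0,\theta]\subset\Theta$.

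Let $\rho\ge1$. Then some row of $A$ has at least two positive entries, since otherwise all row sums would be below one. The numbers $q_j=\underline\mu_j[0,\infty)$ satisfy $q_j=\prod_{k:a_{jk}>0}q_k$. By irreducibility they are all equal, and that row forces their common value to be $0$ or $1$. So for $\theta\notin\Theta$, every $\underline\mu_j$ is the point mass at infinity.

Still for $\rho\ge1$, every component of a solution has unbounded support. Indeed, the essential suprema satisfy $b_j=\sum_ka_{jk}b_k+\operatorname{ess\,sup}S_j$. If one of them is infinite, then all are. If all were finite, we would get $u\cdot b>\rho\,u\cdot b$, which is impossible.

**Step 2: A bound on the means.** Let $\rho\ge1$, let $\mu$ be a solution, and put $\psi_j=-\log z_j$. Divide (1) by $\prod_kz_k(a_{jk}s)$ and take logarithms. As $s\downarrow0$,
$$
\psi_j(s)=\sum_k\psi_k(a_{jk}s)+s\Big(\mathbb ES_j-\frac{1-v_j}{\theta\lambda_j}\Big)+o(s).
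$$
Concavity gives $\psi_k(a_{jk}s)\ge a_{jk}\psi_k(s)$, so
$$
0\le(\rho-1)\sum_ju_j\frac{\psi_j(s)}s\le\sum_ju_j\frac{1-v_j}{\theta\lambda_j}-\bar s+o(1).
$$
Since $v_j>0$, this gives $\theta<\theta_*$. Since $\psi_j(s)/s\to\mathbb EZ_j\in[0,\infty]$, it also gives the first bound in (5) when $\rho>1$.

**Step 3: The case $\rho\le1$.** If $\rho<1$, then (4) bounds $M_1(\mu^{(n)})$ by $\bar s/(1-\rho)$, so $\theta\in\Theta$.

Let $\rho=1$ and $\theta\notin\Theta$. Then $\mu^{(n)}_j\{0\}\to0$ by Step 1, and (4) gives
$$
0\le M_1(\mu^{(n+1)})-M_1(\mu^{(n)})\to\bar s-\bar t/\theta .
$$
Hence $\theta\ge\theta_*$. Together with Step 2, this shows $\Theta=(0,\theta_*)$.

If $\mu$ is a solution with finite means, then (4) gives
$$
(1-\rho)\big(M_1(\mu)-M_1(\underline\mu)\big)=\sum_ju_j\frac{\mu_j\{0\}-\underline\mu_j\{0\}}{\theta\lambda_j}.
$$
The left side is nonnegative. By the first identity in (4), the right side is negative unless $\mu=\underline\mu$.

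**Step 4: The tails.** Let $\rho>1$, let $\mu$ be a solution, and put $\pi_j(x)=\mathbb E(Z_j-x)^+$ and $h=\max_j1/(\theta\lambda_j)$. Apply Jensen's inequality to $\tau_j$, and then the superadditivity of $y\mapsto(y-x-h)^+$. For $x\ge0$ this gives
$$
\pi_j(x)\ge\sum_ka_{jk}\pi_k\Big(\frac{x+h}{a_{jk}}\Big)+\mathbb E(S_j-x-h)^+ .
$$
With $b=h/(1-a^*)$ we have $x-b+h\le x-a_{jk}b$. Therefore, for $x\ge b$,
$$
\pi_j(x-b)\ge\sum_ka_{jk}\pi_k(x/a_{jk}-b)+\mathbb E(S_j-x)^+ .
$$
For $x\ge b$, define
$$
J(x)=\sum_{j,k}u_j^{(\alpha)}a_{jk}^\alpha\int_x^{x/a_{jk}}y^{\alpha-2}\pi_k(y-b)\,dy\ \ge0 .
$$
Differentiating and using $\rho_\alpha=1$, we obtain
$$
J'(x)\le-x^{\alpha-2}\sum_ju_j^{(\alpha)}\mathbb E(S_j-x)^+ .
$$
Thus $\int_b^\infty x^{\alpha-2}\mathbb E(S_j-x)^+dx<\infty$, which means $\mathbb ES_j^\alpha<\infty$. Moreover $J$ is bounded, and $\pi_k$ is nonincreasing, so $\pi_k(x)=O(x^{1-\alpha})$. The second bound in (5) follows from $x\bar\mu_k(2x)\le\pi_k(x)$.

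**Step 5: The set $\Theta$ for $\rho>1$.** Suppose that all $\mathbb ES_j^\alpha$ are finite. Appendix A shows that $\Theta$ contains all small $\theta$. Put $\theta_c=\sup\Theta\le\theta_*$. For $\theta<\theta_c$, the first bound in (5) holds for every iterate $\mu^{(n)}$.

For fixed $n$, $M_1(\mu^{(n)})$ is the mean of a Lipschitz function of finitely many copies of the $X_j$, so it is continuous in $\theta$. The bound therefore persists at $\theta_c$, which gives $\theta_c\in\Theta$. Finally, $\theta_c<\theta_*$ by Step 2. ∎

**Remark 2.** For $\rho>1$, the process (2) has no stationary law. Indeed, $Y_n=u\cdot\tilde Z_n$ satisfies
$$
\rho^{-n}Y_n\ge Y_0-\sum_{i\ge1}\rho^{-i}\,u\cdot\tilde\tau_i/\theta .
$$
The series is independent of $Y_0$ and falls below any given positive number with positive probability. In stationarity $P(Y_0>0)>0$, so $Y_n\to\infty$ with positive probability, a contradiction. The solutions found for $\theta\le\theta_c$ therefore describe the tree of queues, and not the process (2).

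### 2.1 The number of solutions

Write $\mu\le_{icx}\nu$ if $\mathbb E(Z_j-x)^+\le\mathbb E(Z'_j-x)^+$ for all $j$ and $x$, where $Z_j\sim\mu_j$ and $Z_j'\sim\nu_j$. This increasing convex order is implied by $\mu\le\nu$.

**Theorem 3.** *Assume that $\rho>1$, and that the $S_j$ have a finite moment of some order greater than $\alpha$.*

1. *For $\theta=\theta_c$ there is exactly one solution, and it is light. As $\theta\uparrow\theta_c$, any choice of solutions converges weakly to it, and the constants $v_j$ converge as well.*
2. *For $\theta<\theta_c$, the solution $\underline\mu$ is light, and there is at least one other light solution. If $\mu\ne\underline\mu$ is a light solution, then no solution $\nu\ne\mu$ satisfies $\mu\le_{icx}\nu$.*
3. *For $\theta<\theta_c$ and every sufficiently small $c>0$, there is a solution with $\bar\mu_j(x)\sim c\,w_jx^{-\alpha}$ for all $j$.*

The assumptions of Theorem 3 hold for the rest of this section. Call $p$ *admissible* if $\alpha<p<\alpha+1$ and all $\mathbb ES_j^p$ are finite. If $y_0,\dots,y_N\ge0$ and $y_m$ is the largest of them, the mean value theorem gives
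$$
\Big(\sum_iy_i\Big)^p-y_m^p+\sum_{i\ne m}y_i^p\le C\sum_{i\ne l}y_i\,y_l^{p-1}. \tag{6}
$$

**Lemma 4.** *Let $p$ be admissible. There is $\gamma<1$, and for each $L>0$ a constant $C_L$, such that $M_1(\mu)\le L$ implies*
$$
\sum_ju_j^{(p)}\mathbb E(W_j+L)^p\le\gamma M_p(\mu)+C_L .
$$
*In particular, $M_p(\underline\mu)<\infty$ for $\theta\le\theta_c$.*

**Proof.** Apply (6) with $y_0=S_j+L$ and $y_k=a_{jk}Z_k$. By independence and Jensen's inequality, the left side is at most $\rho_pM_p(\mu)+C(1+M_p(\mu)^{(p-1)/p})$, with $C$ depending on $L$. Any $\gamma\in(\rho_p,1)$ will therefore do. For $\theta\le\theta_c$ the iterates $\mu^{(n)}$ have bounded means, so they have bounded $p$th moments. ∎

We next linearize $T$. Let $\mathcal F$ be the set of vectors $f=(f_1,\dots,f_N)$ of nondecreasing functions from $[0,\infty)$ to $[0,\infty]$. Functions on $[0,\infty)$ are always extended by zero to the negative half-line. For $y\ge0$, put
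$$
(K_\mu f)_k(y)=\sum_ja_{jk}\,\mathbb Ef_j(a_{jk}y+\xi_{jk}),\qquad \xi_{jk}=\sum_{l\ne k}a_{jl}Z_l+X_j .
$$
The operator $K_\mu$ preserves $\mathcal F$, and $K_\mu f$ is nondecreasing in $\mu$ for $f\in\mathcal F$. If $\mathbf 1$ denotes the vector of functions equal to one on $[0,\infty)$, then $K_\mu\mathbf 1\le N$. Define
$$
G_\mu=\sum_{n\ge0}K_\mu^n\mathbf 1,\qquad \|\nu-\mu\|_f=\sum_j\int_0^\infty|\bar\nu_j(y)-\bar\mu_j(y)|\,f_j(y)\,dy .
$$
We call a solution $\mu$ *stable* if $G_\mu$ is finite everywhere.

**Lemma 5.** *Let $\mu,\nu$ have finite means, let $\mu^t=(1-t)\mu+t\nu$, and let $f\in\mathcal F$. Then*
$$
\|T\nu-T\mu\|_f\le\int_0^1\|\nu-\mu\|_{K_{\mu^t}f}\,dt .
$$

**Proof.** Let $g$ be bounded and measurable with $|g|\le f$, and put $\Phi_j(x)=\int_0^{x^+}g_j$. With independent $Z_k^t\sim\mu_k^t$,
$$
\sum_j\int_0^\infty g_j\,\overline{(T\mu^t)}_j=\sum_j\mathbb E\,\Phi_j\Big(\sum_ka_{jk}Z^t_k+X_j\Big).
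$$
This expression is multilinear in $\mu_1^t,\dots,\mu_N^t$. After integration by parts, its derivative in $t$ equals $\sum_k\int_0^\infty(\bar\nu_k-\bar\mu_k)(K_{\mu^t}g)_k$. Use $|K_{\mu^t}g|\le K_{\mu^t}f$, integrate over $t$, and take the supremum over $g$. ∎

The next lemma is where the convexity of the reflection enters.

**Lemma 6.** *Let $\mu$ be a solution. Suppose that some $\nu\ne\mu$ with finite means satisfies $\mu\le_{icx}\nu$ and $T\nu\le\nu$. Then $\mu$ is stable.*

**Proof.** Let $(Z_k,Z_k')$ be independent pairs, each obtained by applying $Q_{\mu_k}$ and $Q_{\nu_k}$ to one uniform variable. For bounded $f\in\mathcal F$, put
$$
[f]=\sum_j\mathbb E\big[f_j(Z_j)(Z_j'-Z_j)\big].
$$
Since $\int_t^1Q_{\mu_j}=\min_x\{(1-t)x+\mathbb E(Z_j-x)^+\}$, the hypothesis gives $\int_t^1(Q_{\nu_j}-Q_{\mu_j})\ge0$ for all $t$. The function $f_j\circ Q_{\mu_j}$ is nonnegative and nondecreasing, so $[f]\ge0$.

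Let $Y_j=\sum_ka_{jk}Z_k+X_j$ and $Y_j'=\sum_ka_{jk}Z_k'+X_j$. Then $Y_j^+\sim\mu_j$, and the law of $(Y_j')^+$ lies below $\nu_j$. The quantile coupling maximizes the mean of a product of nondecreasing functions, so
$$
[f]\ge\sum_j\mathbb E\big[f_j(Y_j^+)\big((Y_j')^+-Y_j^+\big)\big].
$$
Splitting according to the sign of $Y_j$, and writing $\eta_j=\mathbb E[(Y_j')^+;\,Y_j<0]$, we get
$$
[f]\ge\sum_j\mathbb E\big[f_j(Y_j)(Y_j'-Y_j)\big]+\sum_j\eta_jf_j(0)=[K_\mu f]+\sum_j\eta_jf_j(0).
$$
Apply this to $f=K_\mu^n\mathbf 1$ and sum over $n$. With $G=G_\mu$, this yields $\sum_j\eta_jG_j(0)\le[\mathbf 1]<\infty$.

Some $\eta_j$ is positive. Indeed, the differences $Z_l'-Z_l$ are independent with nonnegative means, and one of them, with index $k$ say, is not almost surely zero. If $a_{jk}>0$, then $\sum_la_{jl}(Z_l'-Z_l)>0$ with positive probability. Since $\tau_j$ has a positive density on $(0,\infty)$, it follows that $P(Y_j<0<Y_j')>0$. Hence $G_j(0)<\infty$ for this $j$.

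Now use $G=\mathbf 1+K_\mu G$. Since $P(\xi_{jk}\ge0)>0$, finiteness of $G_k(y)$ implies finiteness of $G_j(a_{jk}y)$ whenever $a_{jk}>0$. By irreducibility, all $G_k(0)$ are finite. Choose a row $j$ with two positive entries, one of them $a_{jk}$. By Step 1 of Theorem 1, $\xi_{jk}$ is unbounded above. Since $\mathbb EG_j(\xi_{jk})<\infty$, the nondecreasing function $G_j$ is finite everywhere. The preceding implication extends this to all components. ∎

For admissible $p$, put $r=\max(1,p-1)<\alpha$ and
$$
d(\mu,\nu)=\sum_j\int_0^\infty|\bar\mu_j(y)-\bar\nu_j(y)|(1+y)^{r-1}dy .
$$

**Lemma 7.** *Let $\mu$ be a stable solution at $\theta$, and let $p$ be admissible. There are $\kappa<1$, $\varepsilon>0$ and $U\in\mathcal F$, with $c\le U_k(y)/(1+y)^{p-1}\le C$, such that the following hold for all $\theta'\in[\theta,\theta+\varepsilon]$.*

1. *On the ball $\{\nu:d(\nu,\mu)\le\varepsilon\}$ we have $K_\nu U\le\kappa U$, with $K_\nu$ computed at $\theta'$, and*
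$$
\|T_{\theta'}\nu-T_{\theta'}\nu'\|_U\le\kappa\|\nu-\nu'\|_U .
$$
2. *If $d(\nu,\mu)+\|T_{\theta'}\nu-\nu\|_U$ is below a positive constant independent of $\theta'$, then $T_{\theta'}$ has a fixed point $\nu^*$ with $\|\nu^*-\nu\|_U<\infty$.*

**Proof.** By (5), the $r$th moments are bounded on $\{\nu:d(\nu,\mu)\le1\}$. For $\alpha<q\le p$, let $V_k^q(y)=u_k^{(q)}y^{q-1}$. Since $\rho_q<1$ and $(x+y)^{q-1}\le(1+\delta)x^{q-1}+C_\delta y^{q-1}$, there are $\gamma_q<1$ and $b_q>0$ such that
$$
K_\nu V^q\le\gamma_qV^q+b_q \tag{7}
$$
on this set, for every $\theta'$.

We first show that $G=G_\mu$ is $O(y^{q-1})$. Choose $R$ with $b_q\le\frac{1-\gamma_q}2V_k^q(R)$ for all $k$, and put $g=\max_kG_k(R)$. The partial sums $G^{(n)}$ of $G$ are bounded and satisfy $G^{(n)}\le\mathbf 1+K_\mu G^{(n)}$. Let $B_n$ be the least constant with $G^{(n)}\le B_nV^q$ on $[R,\infty)$. Then $G^{(n)}\le g+B_nV^q$ everywhere, so (7) gives
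$$
G^{(n)}\le1+Ng+\tfrac{1+\gamma_q}2B_nV^q\quad\text{on }[R,\infty).
$$
Thus $B_n\le C+\frac{1+\gamma_q}2B_n$, and $B_n$ is bounded. Taking $q<p$ shows that $G=o(y^{p-1})$.

Set $U=V^p+(b_p+1)G$. It has the stated size, and $K_\mu U\le U-1$ by (7) and $K_\mu G=G-\mathbf 1$. For every $\delta>0$ we have $U\le(1+\delta)V^p+C_\delta$. Hence (7) provides $R'$ such that $K_\nu U\le\frac{1+\gamma_p}2U$ on $[R',\infty)$ whenever $d(\nu,\mu)\le1$.

It remains to treat $[0,R']$. The function $(x,\theta')\mapsto\mathbb EU_j(x-\tau_j/\theta')$ is continuous and at most $C(1+x)^{p-1}$. Convergence in $d$ implies weak convergence and convergence of $r$th moments. Therefore $K_\nu U(y)$ is jointly continuous in $(y,\nu,\theta')$, and $K_\nu U\le U-\frac12$ on $[0,R']$ once $\varepsilon$ is small. This gives $K_\nu U\le\kappa U$. The ball is closed under mixtures, so Lemma 5 completes part 1.

For part 2, note that $d\le C\|\cdot\|_U$. By induction, the iterates $T_{\theta'}^n\nu$ stay in the ball, and their successive $U$-distances are at most $\kappa^n\|T_{\theta'}\nu-\nu\|_U$. Their limit is the required fixed point. ∎

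**Proof of Theorem 3.** Lemma 4 shows that $\underline\mu$ is light. The remaining assertions rest on deciding which solutions are stable.

**Step 1: A stable light solution is minimal.** Let $\mu$ be stable and light. Choose an admissible $p$ with $M_p(\mu)<\infty$, and take $U$ from Lemma 7. Every mixture $\nu$ of $\underline\mu$ and $\mu$ satisfies $\nu\le\mu$, so $K_\nu U\le K_\mu U\le\kappa U$. Lemma 5 gives
$$
\|\mu-\underline\mu\|_U\le\kappa\|\mu-\underline\mu\|_U<\infty ,
$$
so $\mu=\underline\mu$. All solutions have finite means by (5), so Lemma 6 now gives the last assertion of part 2.

**Step 2: Uniqueness at $\theta_c$.** Suppose that there is a second solution at $\theta_c$. Then $\underline\mu$ is stable by Lemma 6. Since $M_p(\underline\mu)<\infty$, dominated convergence gives $\|T_{\theta'}\underline\mu-\underline\mu\|_U\to0$ as $\theta'\downarrow\theta_c$. Lemma 7 then produces a solution for some $\theta'>\theta_c$, a contradiction.

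As $\theta\uparrow\theta_c$, any choice of solutions is tight by (5). Equation (1) and the formula for $v_j$ pass to weak limits, so every limit point is the solution at $\theta_c$. This proves part 1.

**Step 3: Stability below $\theta_c$.** From now on let $\theta<\theta_c$, and let $\nu$ be the solution at $\theta_c$. Then $\underline\mu\le\nu$ and $T\nu\le\nu$. By (4), the atoms at zero of $T\nu$ are strictly larger than those of $\nu$, so $\nu\neq\underline\mu$. Lemma 6 shows that $\underline\mu$ is stable. Fix an admissible $p$, and take $U,\kappa,\varepsilon$ from Lemma 7 for $\underline\mu$.

**Step 4: A second light solution.** Put $m_0=M_1(\underline\mu)$ and $L=1+\bar t/(\theta(\rho-1))$. With the constants of Lemma 4, choose $B\ge M_p(\underline\mu)$ such that $\gamma B+C_L\le B$. Let
$$
\mathcal C=\{\nu\ge\underline\mu:\ M_1(\nu)\le L,\ M_p(\nu)\le B\}.
$$
Identify laws with their quantile functions. Then $\mathcal C$ is a convex subset of $L^1(0,1)^N$, and it is compact by Helly's theorem and uniform integrability. The distance in this space is $\|\cdot\|_{\mathbf 1}$, so $T$ is continuous by Lemma 5. Since $r<p$, Hölder's inequality provides $\delta\in(0,1)$ such that $d(\nu,\underline\mu)\le\varepsilon$ whenever $\nu\in\mathcal C$ and $M_1(\nu)\le m_0+\delta$.

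For $\nu\in\mathcal C$, let $h(\nu)$ be the point of $[m_0+\delta,L]$ nearest to $2M_1(\nu)-M_1(T\nu)$. Define $\Psi\nu$ by the quantile functions
$$
\max\big(Q_{\underline\mu_j},\,Q_{(T\nu)_j}+t\big),\qquad j=1,\dots,N,
$$
where $t\in\mathbb R$ is chosen so that $M_1(\Psi\nu)=h(\nu)$. As a function of $t$, this mean is convex and nondecreasing, with limits $m_0$ and $\infty$. Hence $t$ is unique and depends continuously on $\nu$. Moreover $t\le L$ and $T\nu\ge\underline\mu$, so Lemma 4 gives $M_p(\Psi\nu)\le B$.

Thus $\Psi$ maps $\mathcal C$ continuously into itself. Schauder's theorem gives $\nu=\Psi\nu$, and then $M_1(\nu)=h(\nu)$. We exclude two cases.

- If $M_1(T\nu)<M_1(\nu)$, then $h(\nu)=L$. But (4) gives $M_1(T\nu)\ge\rho L-\bar t/\theta>L$, a contradiction.
- If $M_1(T\nu)>M_1(\nu)$, then $h(\nu)=m_0+\delta$ and $t<0$, so $\underline\mu\le\nu\le T\nu$. Lemma 7 gives the contradiction
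$$
0<\|\nu-\underline\mu\|_U\le\|T\nu-T\underline\mu\|_U\le\kappa\|\nu-\underline\mu\|_U<\infty .
$$

Therefore $t=0$. So $\nu=T\nu$ is a light solution with $M_1(\nu)>m_0$, which completes part 2.

**Step 5: Solutions with power tails.** Let $\Pi$ be the law with tail $\min(1,x^{-\alpha})$. For $c\in[0,1]$, put $\nu_j^c=(1-cw_j)\underline\mu_j+cw_j\Pi$. Since $r<\alpha$, we have $d(\nu^c,\underline\mu)=O(c)$.

Take independent $Z_k\sim\nu_k^c$, and write $Y_0=S_j$ and $Y_k=a_{jk}Z_k$. Integrating indicators and applying (6), we obtain
$$
\int_0^\infty\Big|\overline{(T\nu^c)}_j(x)-\sum_{i=0}^NP(Y_i>x)\Big|\,px^{p-1}dx\le\frac{p\,\mathbb EW_j^{p-1}}{\theta\lambda_j}+C\sum_{i\ne l}\mathbb EY_i\,\mathbb EY_l^{p-1}<\infty .
$$
On $[1,\infty)$, up to a function integrable against $x^{p-1}$,
$$
\sum_iP(Y_i>x)=c\sum_ka_{jk}^\alpha w_k\,x^{-\alpha}=cw_jx^{-\alpha}.
$$
The same holds for $\bar\nu_j^c(x)$. Hence $\|T\nu^c-\nu^c\|_U<\infty$ for every $c\in[0,1]$.

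The difference between the tails of $T\nu^c$ and $\nu^c$ is a polynomial in $c$ that vanishes at $c=0$. By interpolation its coefficients have finite $U$-norm, so $\|T\nu^c-\nu^c\|_U=O(c)$. For small $c$, Lemma 7 thus gives a solution $\mu$ with
$$
\int_1^\infty|\bar\mu_j(y)-cw_jy^{-\alpha}|\,y^{p-1}dy<\infty .
$$
It follows that $\int_x^{hx}\bar\mu_j(y)y^{\alpha-1}dy\to cw_j\log h$ for every $h>1$. Since $\bar\mu_j$ is monotone, letting $h\downarrow1$ gives $\bar\mu_j(x)\sim cw_jx^{-\alpha}$. ∎

## 3 Application examples

In this section the queues are identical: $a_{jk}=a_k\in(0,1)$, the $S_j$ are distributed as $S$ with LST $\beta$, and $\lambda_j=1$. Thus $\theta$ is the arrival rate. All components of a solution coincide, and (3) becomes
$$
Z\overset d=\Big[\sum_{k=1}^Na_kZ_k+S-\tau/\theta\Big]^+ , \tag{8}
$$
where the $Z_k$ are independent copies of $Z$. We assume $\rho=\sum_ka_k>1$, so that $\sum_ka_k^\alpha=1$. With $v=P(Z=0)$, identity (4) reads
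$$
(\rho-1)\,\theta\,\mathbb EZ=1-v-\theta\,\mathbb ES . \tag{9}
$$

### 3.1 The case $\sum_ka_k^2\le1$

**Theorem 8.** *Let $\sum_ka_k^2\le1<\sum_ka_k$, and let $S$ have a finite moment of some order greater than $\alpha$. For $\theta<\theta_c$, equation (8) has exactly two light solutions.*

**Proof.** By part 2 of Theorem 3, it suffices to show that any two light solutions $Z,Z'$ are comparable in the increasing convex order. Assume $\mathbb EZ'\ge\mathbb EZ$, and put
$$
\pi(x)=\mathbb E(Z'-x)^+-\mathbb E(Z-x)^+,\qquad g=\max(-\pi,0).
$$
The function $g$ is continuous and vanishes on $(-\infty,0]$. In (8), replace the variables $Z_k$ by $Z_k'$ one at a time. For $x\ge0$ this gives
$$
\pi(x)=\sum_ka_k\,\mathbb E\,\pi\Big(\frac{x-\xi_k}{a_k}\Big),\qquad \xi_k=\sum_{l<k}a_lZ_l'+\sum_{l>k}a_lZ_l+S-\tau/\theta .
$$
Hence, for all real $x$,
$$
g(x)\le\sum_ka_k\,\mathbb E\,g\Big(\frac{x-\xi_k}{a_k}\Big). \tag{10}
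$$

Suppose first that $\alpha<2$, and choose $p\in(\alpha,2)$ with $\mathbb EZ^p<\infty$. Let $\omega(t)$ be the supremum of $\int_Ig$ over intervals $I$ of length $t$. Since $g(x)\le Cx^{1-p}$ for $x>0$, the number $B=\sup_{t>0}t^{p-2}\omega(t)$ is finite. By (10), $\omega(t)\le\sum_ka_k^2\,\omega(t/a_k)$. Thus $B\le\rho_pB$, and $g=0$.

Suppose now that $\alpha=2$. Then $g$ is integrable, and integrating (10) over $x\ge0$ gives
$$
\int g\le\sum_ka_k^2\int g(y)\,P(a_ky+\xi_k\ge0)\,dy .
$$
Each probability is below one, and $\sum_ka_k^2=1$. Again $g=0$. ∎

### 3.2 The case $\sum_ka_k^2=1$: an explicit critical rate

**Theorem 9.** *Let $\sum_ka_k^2=1$ and $\mathbb ES^2<\infty$. Then (8) has a solution if and only if*
$$
\theta\Big(\rho\,\mathbb ES+\sqrt{(\rho^2-1)\,\mathbb ES^2}\Big)\le1 . \tag{11}
$$
*If the inequality is strict and $S$ has a finite moment of some order greater than $2$, the two light solutions satisfy*
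$$
P(Z>0)=\frac{1+\theta\,\mathbb ES\mp\sqrt\Delta}{\rho+1},\qquad \mathbb EZ=\frac{\theta\,\mathbb ES^2}{1-\rho\theta\,\mathbb ES\pm\sqrt\Delta}, \tag{12}
$$
*where $\Delta=(1-\rho\theta\,\mathbb ES)^2-(\rho^2-1)\theta^2\,\mathbb ES^2$. The upper signs belong to the minimal solution.*

**Proof.** Assume first that $S$ has a moment of order greater than $2$. Let $Z$ be a light solution, and let $Y$ be the expression inside the brackets in (8). By memorylessness, $(-Y)^+$ is $\exp(\theta)$-distributed with probability $v$, and is zero otherwise. Computing $\operatorname{Var}Y$ in two ways gives
$$
\operatorname{Var}Z+\operatorname{Var}S+\frac1{\theta^2}=\operatorname{Var}Z+\frac{2v-v^2}{\theta^2}+\frac{2v\,\mathbb EZ}\theta .
$$
The variance of $Z$ cancels. Using (9), we find that $x=1-v$ satisfies
$$
(\rho+1)x^2-2(1+\theta\,\mathbb ES)x+2\theta\,\mathbb ES+(\rho-1)\theta^2\operatorname{Var}S=0 .
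$$
The discriminant of this quadratic is $4\Delta$.

For $\theta<\theta_c$, the two light solutions are distinct and stochastically ordered. They therefore have different means, and different values of $v$ by (9). So $\Delta>0$ and both roots occur, which gives (12). As $\theta\uparrow\theta_c$, the two roots merge by part 1 of Theorem 3. Thus $\theta_c$ is the first positive zero of $\Delta$, which is (11).

For general $S$, let $\theta_c^m$ be the critical rate for $\min(S,m)$. Monotonicity gives $\theta_c\le\theta_c^m$. Conversely, suppose that $\theta\le\theta_c^m$ for all $m$. Then the iterates $\mu^{(n)}$ for each truncation obey the first bound in (5). By monotone convergence so do the iterates for $S$, and hence $\theta\le\theta_c$. Therefore $\theta_c=\lim_m\theta_c^m$. ∎

**Remark 10.** Formally setting $\rho=1$ in the mean of the minimal solution gives the Pollaczek–Khinchine formula. For $N=4$ and $a_k=\frac12$, the critical load $\theta_c\mathbb ES$ equals $2-\sqrt3$ for deterministic service times and $1/(2+\sqrt6)$ for exponential ones. Above these loads (1) has no solution, although every argument in it is halved.

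### 3.3 The case of equal weights

Let $a_k=a$ for all $k$, so that $Na>1$ and $Na^\alpha=1$. Equation (1) becomes
$$
(1-s)z(\theta s)+sv=\beta(\theta s)\,z(\theta as)^N. \tag{13}
$$
We read it from right to left. For $v\in(0,1]$, define
$$
y_0(v)=1,\qquad y_{n+1}(v)=\Big(\frac{a^nv+(1-a^n)y_n(v)}{\beta(\theta a^n)}\Big)^{1/N}. \tag{14}
$$
Setting $s=1,a,a^2,\dots$ in (13) shows that every solution satisfies $z(\theta a^n)=y_n(v)$ for $n\ge1$.

**Theorem 11.** *Let all weights equal $a$, with $Na>1$, and let $S$ have a finite moment of some order greater than $\alpha$.*

1. *A light solution is determined by $v$, and there are at most $\lceil\alpha\rceil$ light solutions.*
2. *If $Na^2<1$, the limit*
$$
F_\theta(v)=\lim_{n\to\infty}N^n\Big(y_n(v)-1+a^n\,\frac{1-v-\theta\,\mathbb ES}{Na-1}\Big)
$$
*exists and is strictly concave on $(0,1]$. For $\theta<\theta_c$, its zeros are exactly the values of $v$ of the two light solutions. Moreover, $\theta_c$ is the smallest $\theta>0$ for which $F_\theta\le0$ on $(0,1]$.*

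**Proof.** Estimates for $y_n$ are uniform for $(\theta,v)$ in compact subsets of $(0,\infty)\times(0,1]$. We choose $p\in(\alpha,\lfloor\alpha\rfloor+1)$ so that $S$, and the finitely many light solutions under consideration, have finite $p$th moments.

**Step 1: The constant $v$ determines a light solution.** A light solution has an expansion
$$
z(\theta s)=\sum_{0\le i\le\alpha}c_is^i+O(s^p),\qquad s\downarrow0. \tag{15}
$$
Let $e(s)$ be the difference of the functions $z(\theta s)$ for two light solutions with the same $v$. It vanishes at each $s=a^n$ with $n\ge1$, so $e(s)=O(s^p)$. By (13), $|e(s)|\le N|e(as)|/(1-s)$ for $0<s<1$. Iterating this and using $Na^p<1$ gives $e=0$.

**Step 2: The derivatives of $y_n$.** By (14),
$$
N|\log y_{n+1}|\le\max(|\log v|,|\log y_n|)+|\log\beta(\theta)| ,
$$
so $\log y_n$ is bounded. Then (14) gives $N\log y_{n+1}=\log y_n+O(a^n)$. Since $Na>1$, it follows that $y_n=1+O(a^n)$.

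The $i$th derivative of $x^{1/N}$ has sign $(-1)^{i-1}$. By induction on $n$, every term in Faà di Bruno's formula for $y_{n+1}^{(i)}$ has this sign or vanishes. Let $k=\lceil\alpha\rceil\ge2$, let $I\subset(0,1]$ be a compact interval, and put $b_n=N^n\min_I|y_n^{(k)}|$. In the formula for $y_{n+1}^{(k)}$, keep only the terms containing the first and the $k$th derivative of $x^{1/N}$. The inner function in (14) has derivative at least $a^n$, so
$$
b_{n+1}\ge(1-Ca^n)^+\,b_n+c\,(Na^k)^n .
$$
Consequently,
$$
\liminf_{n\to\infty}b_n>0,\qquad\text{and}\qquad b_n\to\infty\ \text{ if }\alpha=k. \tag{16}
$$

**Step 3: Counting the light solutions.** Insert (15) into (13) and compare coefficients. For $1\le i<\alpha$, the coefficient $c_i$ appears with the factor $Na^i-1\ne0$. By induction, $c_i$ is a polynomial in $v$ of degree at most $i$, and this polynomial is the same for all light solutions.

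Suppose that $k+1$ different values of $v$ belong to light solutions. The divided difference of order $k$ at these points annihilates those polynomials. By (15) with $s=a^n$, the divided difference of $y_n$ is therefore $o(N^{-n})$ if $\alpha<k$, and $O(N^{-n})$ if $\alpha=k$. On the other hand, it equals $y_n^{(k)}(v^*)/k!$ at some intermediate point $v^*$. This contradicts (16), and proves part 1.

**Step 4: The case $Na^2<1$.** Now $k=2$ and $p<2$. Expanding (14) gives
$$
N(y_{n+1}-1)=y_n-1-a^n(1-v-\theta\,\mathbb ES)+O(a^{np}).
$$
Successive terms of the sequence defining $F_\theta$ thus differ by $O((Na^p)^n)$. The limit therefore exists and is continuous in $(\theta,v)$. It is strictly concave in $v$, by (16) and $y_n''\le0$.

By (9) and (15), $F_\theta$ vanishes at the value of $v$ of every light solution. For $\theta<\theta_c$, Theorem 8 supplies two such values. Strict concavity makes $F_\theta$ positive between them and negative outside the interval they span. As $\theta\uparrow\theta_c$ they merge, by part 1 of Theorem 3, so $F_{\theta_c}\le0$. ∎

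## 4 Conclusion and suggestions for future research

The solvability of (1) is governed by the spectral radii of the Hadamard powers of $A$. When $\rho>1$, the equation has a critical arrival rate, which is positive under a sharp polynomial moment condition. Under a slightly stronger condition, the solution is unique at that rate and at no smaller one.

Several questions remain open. For identical queues with $\alpha>2$, we do not know whether there can be more than two light solutions. For a general matrix we have no upper bound on their number. It would also be interesting to describe all solutions with tails of order $x^{-\alpha}$, and to decide whether those of Theorem 3 extend to an arc that joins two light solutions.

## Appendix A: Existence for small $\theta$ in Theorem 1

Let $\rho>1$ and $\mathbb ES_j^\alpha<\infty$ for all $j$. Multiply all workloads by $\theta$, so that the increments become $\theta S_j-\tau_j$. Let $Z_k^{(n)}$ denote the rescaled iterates started from zero. They have finite moments of order $\alpha$. In this appendix $r=\max(1,\alpha-1)$ and $g(x)=x+x^r$, and the constants depend neither on $\theta$ nor on $n$.

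**Step 1: A test function.** For a vector $f$ of continuous functions on $[0,\infty)$ with $f(0)=0$, put
$$
\phi_j(x)=\mathbb Ef_j([x-\tau_j]^+),\qquad (Df)_k(x)=f_k(x)-\sum_j\phi_j(a_{jk}x).
$$
We combine three such vectors.

- For $f^1_k(x)=u_k^{(\alpha)}x^\alpha$, we have $Df^1>0$ on $(0,\infty)$, because $\rho_\alpha=1$.
- For $f^2_k(x)=-u_k^{(r)}x^r$, we have $(Df^2)_k(x)\ge-x^r$. Moreover $(Df^2)_k(x)\sim(\rho_r-1)u_k^{(r)}x^r$ as $x\to\infty$, where $\rho_r>1$.
- For $f^3_k(x)=\min(x,1)$, the function $(Df^3)_k$ is bounded, and equals $x+O(x^2)$ as $x\downarrow0$.

Thus $D(f^2+(r+1)f^3)\ge cg$ near zero and near infinity. Put $f=Bf^1+f^2+(r+1)f^3$. For $B$ large, the first term takes care of the remaining compact range, and
$$
(Df)_k\ge cg\ \text{ on }[0,\infty),\qquad 0\le f_k'(x)\le C(1+x^{\alpha-1})\ \text{ a.e.}
$$
It follows that $0\le\phi_j'(x)\le C(1+x^{\alpha-1})P(\tau_j<x)\le Cg(x)$. Applying the mean value theorem from the largest summand, we get for $y_0,\dots,y_N\ge0$
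$$
\phi_j\Big(\sum_iy_i\Big)\le\sum_i\phi_j(y_i)+C\sum_{i\ne l}g(y_i)g(y_l). \tag{17}
$$

**Step 2: Boundedness of the iterates.** Put
$$
d_n=\sum_k\mathbb Eg(Z_k^{(n)}),\qquad \epsilon=\sum_j\mathbb E\big[\theta S_j+(\theta S_j)^\alpha\big].
$$
The iterates are stochastically nondecreasing, and $f$ is nondecreasing. Hence (17) and independence give
$$
\sum_k\mathbb Ef_k(Z_k^{(n)})\le\sum_j\mathbb Ef_j(Z_j^{(n+1)})\le\sum_{j,k}\mathbb E\phi_j(a_{jk}Z_k^{(n)})+C\epsilon+C(d_n+\epsilon)^2 .
$$
Consequently there is $C_0\ge1$ such that, for $\epsilon\le1$,
$$
d_n\le C_0(\epsilon+d_n^2),\qquad d_{n+1}\le C_0(d_n+\epsilon).
$$
The first bound uses $Df\ge cg$, and the second follows directly from the recursion.

Take $\theta$ so small that $\epsilon\le1/(6C_0^3)$, and suppose that $d_n\le2C_0\epsilon$. The second bound gives $d_{n+1}\le3C_0^2\epsilon\le1/(2C_0)$. The first bound, applied at $n+1$, then gives $d_{n+1}\le2C_0\epsilon$. Since $d_0=0$, the means of the iterates are bounded, and $\theta\in\Theta$. ∎
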